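\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb R}
\def\O{\Omega}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\oz{\bar z}
\def\Oa{O_{\rm a}}
\def\h{\hfill$\triangle$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf ALGEBRAIC RIGIDITY OF SOLUTION SETS OF POSITIVE AREA\\
IN THE PLANAR GENERALIZED FERMAT-TORRICELLI PROBLEM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We determine how a sum of minimal
time functions to $n$ arbitrary closed subsets of the plane can be
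stationary, constant, or minimal on a set of positive area. The
dynamics are compact convex sets with the origin in their interior.
Up to a null set, such a set splits into countably many pieces. On
each piece, after the targets reached along a common line are
grouped, the gradient of every group is either constant or given by
abelian integrals on one algebraic curve of degree between $4$ and
$n$. Every algebraic system of this kind is locally realized for a
suitable norm. With unit weights, algebraic pieces can occur for the
Euclidean norm exactly when $n\ge5$, and they can occur for the
$\ell^\tau$ norm, $1<\tau<\infty$, exactly when $\tau$ is rational.
The main tool is a converse of Abel's theorem for $C^1$ foliations by
lines and bounded Borel relations that hold only on a set of positive
area. An example shows that this rigidity fails in dimension three.}

\section{Introduction and Problem Formulation}

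Two observations of the 17th century show how differently sums of
distances can behave. Torricelli found that the sum of the distances
to the vertices of a triangle is minimized at a single point. Viviani
found that the sum of the distances to the sides of an equilateral
triangle is constant inside it, so that the minimizers fill the whole
triangle.

Both are instances of the {\em generalized Fermat-Torricelli problem}
of Mordukhovich and Nam \cite{mn}, in which points are replaced by
closed sets and distances by minimal time functions. These authors
derived optimality conditions with the aim of locating the solutions.
For convex targets the conditions are sufficient, and the solution
set is now well understood; see \cite{hc,jkmr}. For nonconvex targets
\cite{mn} gives necessary conditions and solves a planar example. This
raises a basic question: {\em when do the optimality conditions, or
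optimality itself, fail to confine the solutions to a set of measure
zero?} We answer it in the plane, with no regularity assumptions on
the targets.

Let us formulate the problem. A {\em dynamics} is a compact convex set
$F\subset\R^2$ with $0\in{\rm int}\,F$, and $\rho_F$ is its Minkowski
gauge. The {\em minimal time function} of a nonempty closed target
$\O$ is
\[
T^F_\O(z):=\min\{\rho_F(\omega-z)\mid\omega\in\O\}.
\]
Points $\omega$ attaining the minimum are {\em projections} of $z$.
Given targets $\O_i$, dynamics $F_i$, and real weights $w_i$, consider
the problem
\begin{equation}\label{ft}
\mbox{minimize }\;T(z):=\sum_{i=1}^nw_iT_i(z),\quad z\in\R^2,
\qquad\mbox{where }\;T_i:=T^{F_i}_{\O_i}.
\end{equation}
The problem of \cite{mn}, which we call {\em standard}, has $w_i=1$
and $F_i=F$. The {\em stationary set} is
\[
S:=\Big\{z\notin\bigcup_i\O_i\;\Big|\;\mbox{all $T_i$ are
differentiable at $z$ and }\nabla T(z)=0\Big\}.
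\]
The functions $T_i$ are Lipschitz. Hence, outside the targets and up
to null sets, $S$ contains the local solutions and each level set of
$T$. For a standard problem with smooth $F$, it contains in the same
sense the points satisfying the necessary condition of
\cite[Theorem~4.2]{mn}.

Our results are as follows.

$\bullet$ Up to a null set, $S$ is a countable union of pieces of two
kinds (Theorem~\ref{main}). On a piece the targets are divided into
blocks, and the targets of one block are reached along a common line.
On an {\em elementary} piece the sum over each block has constant
gradient. This covers Viviani's triangle and the region between two
parallel curves. On an {\em algebraic} piece there are $m\ge4$ blocks
with nonconstant gradient. Their lines are exactly the lines through
$z$ of one algebraic family of degree $m$, and their gradients are
abelian integrals on the corresponding curve.

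$\bullet$ Each algebraic system allowed by this theorem occurs, up to
affine terms, on an open set of global solutions of a standard problem
with a suitable norm (Theorem~\ref{converse}).

$\bullet$ For standard Euclidean problems, algebraic pieces can occur
exactly when $n\ge5$. For $n=3$, every piece of a level set lies in a
Viviani triangle (Theorem~\ref{euclid}). For the $\ell^\tau$ norm with
$1<\tau<\infty$, some standard problem has an algebraic piece exactly
when $\tau$ is rational (Corollary~\ref{lp}).

The link with algebraic curves is the converse of Abel's theorem, which
goes back to Lie's work on double translation surfaces. It says that
foliations by lines are algebraic if they carry nonconstant functions
that are constant on leaves and add up to zero; see \cite{bb,gr,hp}
and \cite[Chapter~4]{pp}. The direct theorem was applied to Euclidean
lengths by Humbert \cite{hum}.

The classical converse concerns relations on open sets, and this is
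not enough for \eqref{ft}. Replace one side of Viviani's triangle by a
Cantor subset of positive length. The solutions are then the points of
the triangle whose foot on that side lies in the Cantor set, so they
form a nowhere dense set of positive area. We therefore prove a
converse of Abel's theorem for measurable relations on arbitrary sets
of positive area (Theorem~\ref{abel}). The closest earlier results we
know assume that the foliations are analytic. Pirio \cite{pi} proves
analyticity of measurable relations on open sets. Christ \cite{ch}
bounds the measure of the set where a relation nearly holds, for three
terms and, for linear maps, for more terms. In our setting the
foliations are themselves unknown, and their regularity has to be
proved along with that of the relation.

Section~2 introduces the algebraic systems and some measure-theoretic
tools. Section~3 proves the converse of Abel's theorem. Section~4
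derives the structure theorem for \eqref{ft} and its converse, and
Section~5 treats particular norms. We write $z=(x,y)$ in Cartesian
coordinates, $|\cdot|$ for the Euclidean norm, and $\sigma_F$ for the
support function of $F$. Analytic means real-analytic.

\section{Tools of Geometry and Measure Theory}

We represent the line $x=b+py$ by the pair $(b,p)$. Given real
polynomials $Q(b,p)$ and $N(b,p)$, put
\[
q_z(p):=Q(x-py,p),\qquad
M(p):=\begin{pmatrix}1&-p\\-p&p^2\end{pmatrix}.
\]
The roots of $q_z$ correspond to the lines of the family $Q=0$ that
pass through $z$. For a simple real root $p=p(z)$, let $b=x-yp(z)$ and
\begin{equation}\label{a}
a(z):=\frac{N(b,p)}{q_z'(p)}.
\end{equation}
The curve $Q=0$ is smooth at $(b,p)$ and carries there a $1$-form
$\vartheta$ with $db=Q_p\vartheta$ and $dp=-Q_b\vartheta$. Since
$q_z'=Q_p-yQ_b$ and $dx-p\,dy=db+y\,dp$, we get
\begin{equation}\label{pull}
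a\,(dx-p\,dy)=(b,p)^*(N\vartheta).
\end{equation}

\begin{Definition}\label{system} {\bf (Abel systems).} {\rm Let
$m\ge4$, $\deg Q=m$, and $\deg N\le m-4$. Suppose that on an open disc
$U$ the polynomial $q_z$ has $m$ distinct real roots $p_j(z)$,
labeled continuously, and that the corresponding functions $a_j$ in
\eqref{a} do not vanish. Functions $u_1,\ldots,u_m$ on $U$ with
\begin{equation}\label{hess}
\nabla^2u_j=a_jM(p_j),\quad j=1,\ldots,m,
\end{equation}
form an {\em Abel system}. Any Cartesian coordinates may be used. We
denote by $L_j(z)$ the line through $z$ with direction $(p_j(z),1)$.}
\end{Definition}

\begin{Proposition}\label{direct} {\bf (Abel's theorem).} For any
$Q$, $N$, and $U$ as above, equations \eqref{hess} have analytic
solutions. Each $\nabla u_j$ is constant on the chords
$L_j(z)\cap U$, and $\sum_ju_j$ is affine.
\end{Proposition}
{\bf Proof.} By \eqref{pull}, both rows of $a_jM(p_j)$ are pullbacks
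of $1$-forms on a curve and hence are closed. The matrix is symmetric,
so it is a Hessian. The root $p_j$ is constant on $L_j(z)\cap U$, and
$M(p_j)$ annihilates $(p_j,1)$, which gives the second assertion.
Lagrange interpolation yields
\begin{equation}\label{lag}
\sum_{j=1}^m\frac{P(p_j)}{q_z'(p_j)}=
\frac{\mbox{coefficient of $p^{m-1}$ in $P$}}
{\mbox{coefficient of $p^m$ in $q_z$}}\quad\mbox{ if }\;\deg P\le m-1.
\end{equation}
Taking $P=p^kN(x-py,p)$ for $k=0,1,2$ shows that
$\sum_j\nabla^2u_j=0$. \h

Next we fix notation for estimates that hold on most of a small ball.
For a measurable function $g$ defined near $0\in\R^d$, $d=1,2$, we
write
\[
g=\Oa(r^\mu)
\]
if, for some $C$, the set $\{|z|\le r\mid|g(z)|>Cr^\mu\}$ has measure
$o(r^d)$ as $r\downarrow0$. Summing over dyadic annuli shows that then
$g=O(|z|^\mu)$ on a set of density one at $0$. An analytic function
that is $\Oa(r^\mu)$ has no Taylor terms of degree less than $\mu$.

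We also use the following form of the Remez inequality. If a polynomial
of bounded degree is bounded by $1$ on at least half of a fixed
interval or rectangle, then its coefficients are bounded by a
constant.

\begin{Lemma}\label{order} {\bf (points of exact order).} Let $\ph$ be
a Borel function on an open interval, and let $k\ge2$. Say that $\ph$
has exact order $k$ at $b_0$ if, for some $c,C>0$,
\[
c|b-b_0|^k\le|\ph(b)-\ph(b_0)|\le C|b-b_0|^k
\]
on a set of density one at $b_0$. Then the points of exact order $k$
form a null set.
\end{Lemma}
{\bf Proof.} For an integer $l\ge1$, let $Z_l$ be the measurable set
of points $b_0$ such that, for every rational $0<r<1/l$, the set
$\{|b-b_0|<r\mid|\ph(b)-\ph(b_0)|>lr^k\}$ has measure at most $r/4$.
Each point of exact order $k$ lies in some $Z_l$.

Let $b_0,b_1\in Z_l$ be at distance $0<t<1/(2l)$, and choose a
rational $r\in(t,2t)$. Some point between $b_0$ and $b_1$ avoids both
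exceptional sets, so $|\ph(b_0)-\ph(b_1)|\le2l(2t)^k$.

Now let $b_0\in Z_l$ be a density point of $Z_l$, and fix an integer
$L$. Every $b\in Z_l$ close enough to $b_0$ is joined to $b_0$ within
$Z_l$ by $L$ steps of length at most $2|b-b_0|/L$. Hence
$|\ph(b)-\ph(b_0)|\le2l4^kL^{1-k}|b-b_0|^k$. Since $L$ is arbitrary,
$b_0$ is not a point of exact order $k$. The Lebesgue density theorem
completes the proof. \h

\section{Converse of Abel's Theorem on Sets of Positive Area}

A {\em line foliation} of an open disc is a $C^1$ direction field
whose integral curves, called {\em leaves}, are chords. In this
section we fix $n$ line foliations of a disc $U$ that are pairwise
transversal and nowhere horizontal. Their directions are written as
$(p_j(z),1)$.

To work near a point of $U$, we take it as the origin and put
\[
\pi_j(b):=p_j(b,0),\quad s_j:=\pi_j(0),\quad
b_j(z):=x-yp_j(z),\quad\lambda_j(z):=x-s_jy.
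\]
The $j$th leaf through $(b,0)$ is $\Gamma_j(b,y):=(b+y\pi_j(b),y)$.
Near the origin $\Gamma_j$ is a $C^1$ diffeomorphism with inverse
$(b_j,y)$, and
\begin{equation}\label{trans}
b_j=\lambda_j+O(|z|^2),\qquad
\frac{\partial}{\partial y}b_i(\Gamma_j(b,y))\to s_j-s_i\;
\mbox{ as }\;(b,y)\to0.
\end{equation}
Since $s_i\ne s_j$ for $i\ne j$, discarding a set of measure $o(r)$ of
values of $b_i$ removes only $o(r)$ values of $y$ from {\em every}
nearby $j$th leaf. It also removes only area $o(r^2)$ from a disc of
radius $O(r)$.

The first lemma improves approximate Taylor expansions by one order.
Its proof follows the blow-up and iteration scheme of Schauder theory
\cite{cam,sim}. The additional point is that each function is
recovered on a leaf by averaging the other functions along that leaf.
This prevents exceptional sets from accumulating from one scale to the
next.

\begin{Lemma}\label{gain} {\bf (gain of one order).} Let
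$\mu\in\{-\frac12,\frac12,\frac32,\ldots\}$. Let $A_j,B_j$ be bounded
Borel functions near $0\in\R$ with $A_j=\Oa(r^\mu)$ and
$B_j=\Oa(r^{\mu-1})$. Suppose that, for a polynomial $R$,
\begin{equation}\label{rel}
\sum_{j=1}^n\big[A_j(b_j(z))+yB_j(b_j(z))\big]-R(z)=\Oa(r^{\mu+1}).
\end{equation}
Then there are polynomials $\alpha_j,\beta_j$ with
$A_j-\alpha_j=\Oa(r^{\mu+1})$ and $B_j-\beta_j=\Oa(r^\mu)$.
\end{Lemma}
{\bf Proof.} Fix an integer $d\ge\max\{\deg R,2n,\mu+2\}$, and put
\[
s:=1+\max_j|s_j|,\qquad\Lambda:=6s,\qquad W:=\{|x|<4s,\;|y|<1\}.
\]
For a suitable $C_0$, the set $X_r\subset rW$ on which the left-hand
side of \eqref{rel} exceeds $C_0r^{\mu+1}$ in modulus has area
$\eta(r)r^2$, where $\eta(r)\to0$. Let $H_j(r)$ consist of those
$b\in[-r,r]$ for which $\{|y|<r\mid\Gamma_j(b,y)\in X_r\}$ has measure
at most $\eta(r)^{1/2}r$. By Fubini's theorem,
$[-r,r]\setminus H_j(r)$ has measure $o(r)$. Define
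\[
e(r):=\min\max_j\sup_{H_j(r)}\big(|A_j-\alpha_j|+r|B_j-\beta_j|\big),
\]
with the minimum taken over polynomials such that $\deg\alpha_j\le d$
and $\deg\beta_j\le d-1$. We claim that for each $\ve>0$ there is $C$
with
\begin{equation}\label{decay}
e(r)\le\ve e(\Lambda r)+Cr^{\mu+1}\quad\mbox{ for all small }r.
\end{equation}

{\em Rescaling.} If the claim fails, there are $r_k\downarrow0$ with
$e_k:=e(r_k)>\ve e(\Lambda r_k)+kr_k^{\mu+1}$. Let
$\alpha_j^k,\beta_j^k$ be optimal at radius $\Lambda r_k$, and set
\[
A_j^k(t):=\frac{(A_j-\alpha_j^k)(r_kt)}{e_k},\quad
B_j^k(t):=\frac{r_k(B_j-\beta_j^k)(r_kt)}{e_k},\quad
b_j^k(z):=\frac{b_j(r_kz)}{r_k}.
\]
The functions $A_j^k,B_j^k$ are bounded by $1/\ve$ on
$[-\Lambda,\Lambda]$ outside a set of measure $o(1)$. Let
$\tilde A_j^k,\tilde B_j^k$ be obtained by putting them equal to zero
on that set.

The polynomials $\alpha_j^k$ and $r_k\beta_j^k$ are $O(e_k+r_k^\mu)$
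on most of $[-\Lambda r_k,\Lambda r_k]$. By the Remez inequality,
their derivatives are $O((e_k+r_k^\mu)/r_k)$ on this interval. By
\eqref{trans}, replacing $b_j$ with $\lambda_j$ in
$\alpha_j^k(b_j)+y\beta_j^k(b_j)$ therefore causes an error
$O(r_ke_k+r_k^{\mu+1})=o(e_k)$ on $r_kW$. Consequently
\begin{equation}\label{scaled}
\sum_j\big[A_j^k(b_j^k)+yB_j^k(b_j^k)\big]=R_k+o(1)
\quad\mbox{ uniformly on }\;W\setminus r_k^{-1}X_{r_k},
\end{equation}
where $R_k$ are polynomials of degree at most $d$. They are bounded on
most of $W$, so their coefficients are bounded.

{\em The limit is polynomial.} Along a subsequence, $R_k\to R_\infty$
and $\tilde A_j^k,\tilde B_j^k$ converge weak$^*$ in $L^\infty$ to
some $A_j^\infty,B_j^\infty$. Since $b_j^k\to\lambda_j$ in $C^1(W)$,
the change of variables $z\mapsto(b_j^k,y)$ in each term gives
\begin{equation}\label{limit}
\sum_j\big[A_j^\infty(\lambda_j)+yB_j^\infty(\lambda_j)\big]=R_\infty
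\quad\mbox{ a.e.\ in }W.
\end{equation}
Apply the operator $\prod_{i\ne j}(s_i\partial_x+\partial_y)^2$, of
order $\nu=2n-2$, in the sense of distributions. It annihilates all
terms with $i\ne j$. In the coordinates $t=\lambda_j$ and $y$ it
equals $\prod_{i\ne j}((s_i-s_j)\partial_t+\partial_y)^2$. Thus, for
$|t|<3s$ and $|y|<1$, the distribution
\[
c\,(A_j^\infty)^{(\nu)}+c\,y\,(B_j^\infty)^{(\nu)}
+c'(B_j^\infty)^{(\nu-1)},\qquad c\ne0,
\]
is a polynomial of degree at most $d-\nu$; the last term is absent if
$n=1$. Differentiating in $y$ shows that $B_j^\infty$ is a polynomial
of degree at most $d-1$ on $(-3s,3s)$. It follows that $A_j^\infty$ is
a polynomial of degree at most $d$ there. For these polynomials,
\eqref{limit} is an identity.

{\em The convergence is uniform on good leaves.} Fix $j$ and take
$t_k\in r_k^{-1}H_j(r_k)$ with $t_k\to t$. Restrict \eqref{scaled} to
the leaf $b_j^k=t_k$. By \eqref{trans} and the definition of
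$H_j(r_k)$,
\[
A_j^k(t_k)+yB_j^k(t_k)=R_k-\sum_{i\ne j}
\big[\tilde A_i^k(b_i^k)+y\tilde B_i^k(b_i^k)\big]+o(1)
\]
for all $y\in(-1,1)$ outside a set of measure $o(1)$. The right-hand
side is bounded, and hence so are $A_j^k(t_k)$ and $B_j^k(t_k)$.

Along the leaf, $b_i^k$ tends in $C^1$ to $t+(s_j-s_i)y$, whose range
lies in $(-2s,2s)$. By a change of variables and \eqref{limit}, the
right-hand side converges weakly in $L^2(-1,1)$ to
$A_j^\infty(t)+yB_j^\infty(t)$. So $A_j^k(t_k)\to A_j^\infty(t)$ and
$B_j^k(t_k)\to B_j^\infty(t)$. This applies along every subsequence,
and thus
\[
\sup_{r_k^{-1}H_j(r_k)}
\big(|A_j^k-A_j^\infty|+|B_j^k-B_j^\infty|\big)\to0.
\]
The polynomials $\alpha_j^k+e_kA_j^\infty(\cdot/r_k)$ and
$\beta_j^k+e_kr_k^{-1}B_j^\infty(\cdot/r_k)$ now show that
$e(r_k)=o(e_k)$. This contradiction proves \eqref{decay}.

{\em Iteration.} Take $\ve=\frac12\Lambda^{-\mu-1}$ and new radii
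$r_k=r_0\Lambda^{-k}$ with $r_0$ small. Then \eqref{decay} gives
$e(r_k)=O(r_k^{\mu+1})$. The optimal polynomials for $A_j$ at radii
$r_k$ and $r_{k+1}$ differ by $O(r_k^{\mu+1})$ on most of
$[-r_{k+1},r_{k+1}]$. Their coefficients of $b^l$ thus differ by
$O(r_k^{\mu+1-l})$.

For $l<\mu+1$ these coefficients converge, with error
$O(r_k^{\mu+1-l})$. For $l>\mu+1$ they are $O(r_k^{\mu+1-l})$. The
limits for $l<\mu+1$ therefore define a polynomial $\alpha_j$ with
$A_j-\alpha_j=O(r_k^{\mu+1})$ on $H_j(r_k)$, as required. The same
argument with $\mu$ in place of $\mu+1$ gives $\beta_j$. \h

On a Cantor set, even a complete Taylor series need not determine a
function. The next lemma shows that it does for solutions of our
relation. As in unique continuation for elliptic equations \cite{gl},
the reason is a doubling inequality.

\begin{Lemma}\label{uc} {\bf (unique continuation from a density
point).} Let $A_j,B_j$ be bounded Borel functions that are
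$\Oa(r^\mu)$ for every $\mu$, and let $\kappa_j(z)\to1$ as $z\to0$.
Suppose that
\begin{equation}\label{rel2}
\sum_{j=1}^n\big[A_j(b_j(z))+y\kappa_j(z)B_j(b_j(z))\big]=0
\end{equation}
on a Borel set $E$ of density one at $0$. Then all $A_j,B_j$ vanish on
a set of density one at $0$.
\end{Lemma}
{\bf Proof.} Put $h_j:=|\nabla\lambda_j|$ and
$\nu_j:=\nabla\lambda_j/h_j$. Choose $\sigma\in(0,\frac14)$ so that
$\theta:=1+\sigma$ satisfies $\theta|\la\nu_i,\nu_j\ra|\le1-2\sigma$
for $i\ne j$, and let $\delta:=\min_j\sigma/(2h_j)$.

Let $|b|\le\theta h_jr$. At the points of the line $\lambda_j=b$
within distance $\sigma r$ of $(b/h_j)\nu_j$, we have
$|\lambda_i|\le(1-\sigma)h_ir$ for all $i\ne j$. For small $r$,
\eqref{trans} therefore gives an interval $I\subset[-2r,2r]$ of length
at least $4\delta r$ such that
\begin{equation}\label{inside}
|b_i(\Gamma_j(b,y))|\le h_ir\quad\mbox{ for }\;y\in I,\;i\ne j.
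\end{equation}

Let $H_j(r)$ now consist of those $b\in[-h_jr,h_jr]$ for which
$\{|y|\le2r\mid\Gamma_j(b,y)\notin E\}$ has measure at most
$\delta r$. Its complement in $[-h_jr,h_jr]$ has measure $o(r)$. Put
\[
e(r):=\max_j\sup_{H_j(r)}\big(|A_j|+r|B_j|\big).
\]
Consider any sets $Y_i(r)\subset[-h_ir,h_ir]$ with complements of
measure $o(r)$, and let $b\in H_j(\theta r)$. By \eqref{inside} and
\eqref{trans}, the set of $y\in I$ such that $\Gamma_j(b,y)\in E$ and
$b_i(\Gamma_j(b,y))\in Y_i(r)$ for all $i\ne j$ has measure at least
$(2\delta-o(1))r$. It contains two values at least $\delta r$ apart,
and the corresponding values of $y\kappa_j$ are at least $\delta r/2$
apart. Solving \eqref{rel2} at these two points for $A_j(b)$ and
$B_j(b)$, we obtain
\[
e(\theta r)\le C\max_i\sup_{Y_i(r)}\big(|A_i|+r|B_i|\big)
\quad\mbox{ for all small }r,
\]
where $C$ depends only on $s_1,\ldots,s_n$.

Using the sets supplied by the hypothesis gives $e(r)=O(r^\mu)$ for
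every $\mu$. Using $Y_i=H_i$ gives $e(\theta r)\le Ce(r)$. Choose
$\mu$ with $\theta^\mu>C$. For every small $r$ we then have
$e(r)\le C^ke(\theta^{-k}r)\to0$ as $k\to\infty$. Hence $A_j$ and
$B_j$ vanish on $H_j(r)$. \h

We can now prove the main result of this section.

\begin{Theorem}\label{abel} {\bf (converse of Abel's theorem on sets
of positive area).} Consider $n$ pairwise transversal, nowhere
horizontal line foliations of a disc $U$. Let $f_j$ be bounded Borel
functions, with $f_j$ constant on the leaves of the $j$th foliation,
and let $\sum_jf_j$ be constant on a Borel set $E\subset U$. Then for
almost every $\oz\in E$, taken as the origin, there are a set $E'$ of
density one at $\oz$ and analytic functions $V_j$ near $\oz$ with the
following properties:

{\bf (i)} $f_j=V_j$ on $E'$, and $\sum_jV_j$ is constant.

{\bf (ii)} If the set $J$ of indices with nonconstant $V_j$ is
nonempty, then it has $m\ge3$ elements, and there are real polynomials
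$Q,N$ with $\deg Q=m$ and $\deg N\le m-3$ such that $q_z$ has $m$
distinct real roots $\hat p_j(z)$, $j\in J$, near $\oz$. Moreover,
$p_j=\hat p_j$ on $E'$, and
\[
\nabla V_j=a_j\,(1,-\hat p_j),\qquad a_j(\oz)\ne0,
\]
where $a_j$ is the function \eqref{a} associated with $\hat p_j$.
\end{Theorem}
{\bf Proof.} We may assume that $\sum_jf_j=0$ on $E$ and that $\oz$ is
a density point of $E$. Write $f_j=\ph_j\circ b_j$ near $\oz=0$.

{\em Step 1: expansions of all orders.} We show by induction on
$k\ge1$ that, for almost every $\oz$, there are polynomials $\Phi_j$
of degree at most $k$ with
\begin{equation}\label{exp}
\ph_j-\Phi_j=\Oa(r^{k+1/2})\;\mbox{ for all }j,\qquad
\pi_j-P_j=\Oa(r^{k-1/2})\;\mbox{ for }j\in J.
\end{equation}
Here $J:=\{j\mid\Phi_j'(0)\ne0\}$, the $P_j$ are polynomials of degree
at most $k-1$, and $\Phi_j$ is constant for $j\notin J$.

Lemma~\ref{gain} with $\mu=-\frac12$, $A_j=\ph_j$, and $B_j=0$ gives
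constants $c_j$ with $\ph_j-c_j=\Oa(r^{1/2})$. A second application,
with $\mu=\frac12$ and $A_j=\ph_j-c_j$, gives the case $k=1$ with
$P_j=s_j$.

Assume \eqref{exp}. For $j\in J$, define analytic functions $\hat b_j$
and $V_j$ by
\begin{equation}\label{model}
\hat b_j+yP_j(\hat b_j)=x,\qquad\hat b_j(0)=0,\qquad
V_j:=\Phi_j(\hat b_j),
\end{equation}
and put $B_j:=-\Phi_j'(0)(\pi_j-P_j)$. For $j\notin J$, put
$V_j:=\Phi_j$ and $B_j:=0$. In both cases let $A_j:=\ph_j-\Phi_j$.

If $j\in J$ and $b=b_j(z)$, then $\Phi_j(b)=V_j(b+yP_j(b),y)$ while
$z=(b+y\pi_j(b),y)$. The mean value theorem gives
\begin{equation}\label{lin}
f_j(z)=V_j(z)+A_j(b_j(z))+y\kappa_j(z)B_j(b_j(z)),\qquad
\kappa_j(z)=1+O(|z|).
\end{equation}
This also holds for $j\notin J$, with $\kappa_j=1$. Let
$\mu=k+\frac12$. Then $y(\kappa_j-1)B_j(b_j)=\Oa(r^{\mu+1})$. Summing
\eqref{lin} on $E$ gives \eqref{rel}, with $R$ a Taylor polynomial of
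$-\sum_jV_j$. Lemma~\ref{gain} now extends both expansions in
\eqref{exp} by one order.

It remains to check that $\Phi_j$ stays constant for $j\notin J$. We
have $\ph_j=c+c'b^{k+1}+\Oa(r^{k+3/2})$. If $c'\ne0$, then either
$\ph_j$ is not approximately continuous at $0$, or it has exact order
$k+1$ there. Both are properties of the leaf through $\oz$, because
intercepts on different horizontal transversals are related by a $C^1$
diffeomorphism. By Lemma~\ref{order} they hold only for a null set of
leaves, and hence only for a null set of points $\oz$. This completes
the induction.

Fix $\oz$ for which \eqref{exp} holds for every $k$. The expansions
define formal power series $\Phi_j,P_j$, and \eqref{model} defines
formal series $\hat b_j,V_j$. At stage $k$, identity \eqref{lin} shows
that $\sum_jV_j=\Oa(r^{k+1/2})$. Thus $\sum_jV_j=0$ as a formal
series.

{\em Step 2: convergence.} Suppose that $J$ has $m\ge1$ elements. In
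this step and the next we adapt the classical method of traces; cf.\
\cite{gr,wei,wood}. Put $\hat p_j:=P_j(\hat b_j)$. The operator
$\partial_y+\hat p_j\partial_x$ annihilates $\hat b_j$, and hence also
$\hat p_j$ and $V_j$. The formal series
\[
t_k:=\sum_{j\in J}\hat p_j^{\,k}\,\partial_xV_j
\]
therefore satisfy $t_0=t_1=0$ and $\partial_xt_{k+1}=-\partial_yt_k$.
By induction,
\begin{equation}\label{deg}
t_k\mbox{ is a polynomial in $x$ of degree at most }k-2.
\end{equation}
The slopes $s_j$ are distinct and $\Phi_j'(0)\ne0$, so $t_0=t_1=0$
forces $m\ge3$.

Write $\prod_{j\in J}(p-\hat p_j)=\sum_{l=0}^mc_lp^l$ with $c_m=1$.
Then
\begin{equation}\label{hankel}
\sum_{l=0}^{m-1}t_{k+l}\,c_l=-t_{k+m},\qquad k=0,\ldots,m-1.
\end{equation}
At the origin the determinant of this system is
$\prod_j\Phi_j'(0)\prod_{i<j}(s_i-s_j)^2\ne0$, with products over $J$.
By \eqref{deg}, the $c_l(x,0)$ are rational functions regular at $0$.
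The series $P_j(x)=\hat p_j(x,0)$ are simple roots of
$\sum_lc_l(x,0)p^l$, so they converge and are algebraic. The
Vandermonde system $\sum_jP_j(x)^k\Phi_j'(x)=t_k(x,0)$, $k<m$, shows
that the $\Phi_j$ converge too. All the identities above thus hold for
analytic functions on a small square about the origin.

{\em Step 3: the polynomials $Q$ and $N$.} Let $Q$ be the product of
the distinct irreducible real polynomials, taken up to scalars, that
vanish on one of the arcs $p=P_j(b)$. Choose a small $\eta$ such that
the leading homogeneous part of $Q$ is nonzero at $(-\eta,1)$. After
scaling, $Q^\eta(x,p):=Q(x-\eta p,p)$ is monic in $p$ of degree
$\deg Q$.

Each $\hat p_j(x,\eta)$ is a root of $Q^\eta$. By \eqref{deg} and
\eqref{hankel}, the product $\prod_j(p-\hat p_j(x,\eta))$ belongs to
$\R(x)[p]$. Every irreducible factor of $Q^\eta$ remains irreducible
over $\R(x)$ and shares a root with this product, so it divides the
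product. Therefore $Q^\eta=\prod_j(p-\hat p_j(x,\eta))$ and
$\deg Q=m$.

For small $z$ the polynomial $q_z$ is not identically zero. Otherwise
$b+py-x$ would be a factor of $Q$ and would vanish on one of the arcs,
contrary to $1+yP_j'(0)\ne0$. Hence the $\hat p_j(z)$ are all the
roots of $q_z$, and they are simple. Next, expansion at $p=\infty$
gives
\[
N^\eta(x,p):=\sum_{j\in J}\partial_xV_j(x,\eta)
\prod_{i\in J\setminus\{j\}}\big(p-\hat p_i(x,\eta)\big)
=Q^\eta(x,p)\sum_{k\ge2}\frac{t_k(x,\eta)}{p^{k+1}}.
\]
Comparing the nonnegative powers of $p$ and using \eqref{deg}, we see
that $N^\eta$ is a polynomial of total degree at most $m-3$. Put
$N(b,p):=N^\eta(b+\eta p,p)$. Then $\partial_xV_j=a_j$ on $y=\eta$. By
\eqref{pull} and \eqref{model}, both $dV_j$ and
$a_j(dx-\hat p_j\,dy)$ are pullbacks under $\hat b_j$ of analytic
forms in one variable. They agree on $y=\eta$, so they agree near the
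origin.

{\em Step 4: identification.} Define $A_j,B_j$ as in Step~1, now using
the convergent series. These functions are $\Oa(r^\mu)$ for every
$\mu$, and summing \eqref{lin} gives \eqref{rel2} on $E$. By
Lemma~\ref{uc}, we have $\ph_j=\Phi_j$ for all $j$, and $\pi_j=P_j$
for $j\in J$, on a set of density one at $0$. Let $E'$ consist of the
nearby points $z$ for which every $b_j(z)$ lies in this set. On $E'$
we have $b_j=\hat b_j$ and $p_j=\hat p_j$ for $j\in J$, and $f_j=V_j$
for all $j$. \h

\section{Generalized Fermat-Torricelli Problem: Structure of Solution
Sets}

We first extract line foliations from a single minimal time function
$f=T^F_\O$. Fix a Borel selection $\omega(z)$ of projections. For
$z\notin\O$, let $\ell(z)$ be the line through $z$ and $\omega(z)$,
and put
\[
v(z):=\frac{\omega(z)-z}{f(z)}\in\partial F,\qquad
e(z):=\frac{v(z)}{|v(z)|}.
\]
At points of differentiability, the tangent affine function of $f$ is
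recorded by
\[
\Theta(z):=\big(\nabla f(z),\;f(z)-\la\nabla f(z),z\ra\big).
\]
The noncrossing argument below is familiar from optimal transport;
cf.\ \cite{amb}.

\begin{Lemma}\label{rays} {\bf (foliations by optimal rays).} Every
measurable set $E\subset\R^2\setminus\O$ of positive area contains a
compact set $K$ of positive area on which $\Theta$ is defined and
continuous, and for which one of the following holds:

{\bf (a)} $\Theta$ is constant on $K$.

{\bf (b)} There is a line foliation of a disc containing $K$ whose
leaf through each $z\in K$ lies in $\ell(z)$. The map $\Theta$ is
constant on the intersection of $K$ with each leaf, and
\begin{equation}\label{orth}
\la\nabla f(z')-\nabla f(z),e(z)\ra=o(|z'-z|)\quad
\mbox{ as $z'\to z$ in $K$}.
\end{equation}
If $F$ is strictly convex, then {\rm(b)} can always be arranged.
\end{Lemma}
{\bf Proof.} By the theorems of Rademacher and Lusin, we may assume
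that $\Theta$ is defined and continuous on $E$. Write $\rho=\rho_F$.
The triangle inequality gives
\begin{equation}\label{dp}
f(z)\le\rho(z'-z)+f(z'),\quad\mbox{ with equality if }\;
z'\in[z,\omega(z)].
\end{equation}
Hence, for $z\in E$,
\begin{equation}\label{hj}
\la\nabla f(z),v\ra\ge-1\;\mbox{ for all }v\in F,\qquad
\la\nabla f(z),v(z)\ra=-1.
\end{equation}

The boundary of $F$ has at most countably many edges, that is, maximal
nondegenerate segments. Suppose that $v(z)$ lies in the relative
interior of one edge for a subset of $E$ of positive area. On the cone
over that edge, $\rho$ is a linear function $\la\zeta,\cdot\ra$. Thus
$f(z+h)\le f(z)-\la\zeta,h\ra$ for small $h$. So $\nabla f(z)=-\zeta$,
and $z$ is a local maximizer of $f+\la\zeta,\cdot\ra$. A function on
the plane has at most countably many local maximum values, since each
is its supremum over a rational disc. This gives (a).

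Otherwise we may shrink $E$ so that either $v$ is constant on $E$, or
no $v(z)$ with $z\in E$ lies on an edge. After shrinking again and
choosing coordinates, all segments $[z,\omega(z)]$ start above a strip
$|y|\le\eta$ and end below it.

Two distinct lines $\ell(z),\ell(z')$ cannot meet in this strip. This
is clear if $v$ is constant. In the other case, a common point $c$
would give, by \eqref{dp},
\[
\rho(c-z)+\rho(\omega(z')-c)=\rho(c-z)+f(c)=f(z)
\le\rho(\omega(z')-z).
\]
Equality in the triangle inequality would then put the segment
$[v(z),v(z')]$ in $\partial F$, which is excluded.

Writing the lines as $x=b+py$, we conclude that
$|p-p'|\le|b-b'|/\eta$. So $p=\pi(b)$ for a Lipschitz function $\pi$
on $\R$. The map $\Gamma(b,y)=(b+y\pi(b),y)$ sends null sets to null
sets. Up to a null set, $\R$ is a countable union of sets on which
$\pi$ agrees with a $C^1$ function \cite[3.1.16]{fed}. Shrinking $E$,
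we may therefore take $\pi$ to be $C^1$. The Jacobian $1+y\pi'(b)$
vanishes for at most one $y$ for each $b$, and thus on a null set. The
inverse function theorem now gives the required foliation around a
compact subset $K\subset E$ of positive area.

Let $z,z'\in K$ lie on one leaf, with $z$ above $z'$. Then
$z'\in[z,\omega(z)]$. The inequality $f(z+h)\le\rho(z'-z)+f(z'+h)$ is
an equality at $h=0$, so $\nabla f(z)=\nabla f(z')$. Together with
\eqref{dp} and \eqref{hj}, this gives $\Theta(z)=\Theta(z')$.

Finally, take any $z,z'\in K$ and put
$\Delta=\nabla f(z')-\nabla f(z)$. By \eqref{hj}, we have
$\la\Delta,e(z)\ra\ge0\ge\la\Delta,e(z')\ra$, and therefore
\[
0\le\la\Delta,e(z)\ra\le|\Delta|\,|e(z)-e(z')|.
\]
On $K$ the field $e$ is the restriction of a $C^1$ field and
$\nabla f$ is continuous. This proves \eqref{orth}. \h

We return to problem \eqref{ft}. Fix Borel selections of projections
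onto the targets, let $\ell_i(z)$ be the corresponding lines, and put
$T_G:=\sum_{i\in G}w_iT_i$ for $G\subset\{1,\ldots,n\}$.

\begin{Definition}\label{piece} {\bf (elementary and algebraic
pieces).} {\rm Let $K\subset S$ be compact and of positive area.
Suppose that $\{1,\ldots,n\}$ is partitioned into blocks so that, at
each $z\in K$, all indices of a block have the same line $\ell_i(z)$.
If all the dynamics are strictly convex, we also require different
blocks to have different lines.

{\bf (E)} $K$ is an {\em elementary piece} if $\nabla T_G$ is constant
on $K$ for every block $G$.

{\bf (A)} $K$ is an {\em algebraic piece} if there are blocks
$G_1,\ldots,G_m$, $m\ge4$, and an Abel system $u_1,\ldots,u_m$ on a
disc containing $K$ such that
\[
\nabla T_{G_j}(z)=\nabla u_j(z),\qquad\ell_i(z)=L_j(z)\quad
\mbox{ for }\;z\in K,\;i\in G_j,
\]
while $\nabla T_G$ is constant on $K$ for every other block $G$.

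A piece is {\em exact} if on $K$ we have $T_{G_j}=u_j$ for the blocks
of the Abel system, if any, and $T_G$ is affine for every other
block.}
\end{Definition}

For strictly convex dynamics the blocks are determined by the lines.
An elementary piece and an algebraic piece then meet in a null set,
since $\nabla u_j$ is not constant on any set of positive area.

\begin{Theorem}\label{main} {\bf (structure of stationary sets and
solution sets).} Consider problem \eqref{ft} with arbitrary nonempty
closed targets in $\R^2$, arbitrary dynamics, and real weights.

{\bf (i)} Up to a null set, $S$ is the union of at most countably many
elementary and algebraic pieces.

{\bf (ii)} Outside the targets and up to a null set, each level set of
$T$ is the union of at most countably many exact pieces. The same is
true for the set of local solutions.
\end{Theorem}
{\bf Proof.} A family of disjoint sets of positive area is at most
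countable. To prove (i), it thus suffices to find a piece in every
measurable subset of $S$ of positive area. Below, shrinking $K$ means
passing to a compact subset of positive area.

Apply Lemma~\ref{rays} to $T_1,\ldots,T_n$ in turn, choosing (b) for
strictly convex dynamics, and let $K$ be the resulting set. Each index
of type (a) forms a block by itself. Shrink $K$ so that the lines of
any two indices of type (b) coincide everywhere on $K$ or nowhere on
$K$. This divides the remaining indices into blocks.

Choose one foliation for each of these blocks. On a small disc about a
density point of $K$ the chosen foliations are pairwise transversal.
After a rotation they are nowhere horizontal, with directions
$(p_G,1)$. Shrink $K$ into this disc.

Each component of $\nabla T_G$ is continuous on $K$ and constant on
the intersections of $K$ with the leaves. Extend it along the leaves
meeting $K$, and by zero elsewhere, to a bounded Borel function. The
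sum of these functions over the blocks of type (b) is constant on $K$.
Apply Theorem~\ref{abel} to both components at a common point, and
shrink $K$ and the disc. We obtain analytic functions with
\[
\nabla T_G=(V_G,\tilde V_G)\quad\mbox{ on }K.
\]
At density points of $K$, summing \eqref{orth} over a block with the
appropriate weights and signs gives
\[
p_G\nabla V_G+\nabla\tilde V_G=0.
\]
So $\tilde V_G$ is constant whenever $V_G$ is. If all $V_G$ are
constant, then $K$ is elementary.

Otherwise let $G_1,\ldots,G_m$ be the blocks with nonconstant $V_G$,
and take $Q,N,\hat p_j,a_j$ from Theorem~\ref{abel}(ii) for the first
component. The identity
$\nabla\tilde V_{G_j}=-\hat p_j\nabla V_{G_j}$ holds on a set of
positive area, and hence on the disc. The Jacobian matrix of
$(V_{G_j},\tilde V_{G_j})$ is thus the symmetric matrix
$a_jM(\hat p_j)$. So this field is the gradient of a function $u_j$
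satisfying \eqref{hess}.

Since $\sum_j\tilde V_{G_j}$ is constant, differentiation in $y$ gives
$\sum_ja_j\hat p_j^{\,2}=0$. By \eqref{lag}, the homogeneous part of
$N$ of degree $m-3$ vanishes at $(-y,1)$ for all $y$ in an interval,
so it is zero. Therefore $\deg N\le m-4$, and $m\ge4$ because $N\ne0$.
Thus $K$ is an algebraic piece, which proves (i).

For (ii), note that almost every point of a level set outside the
targets lies in $S$, and that the local solutions lie in countably
many level sets. So it suffices to shrink the piece $K$ just
constructed to an exact one when $T$ is constant on $K$.

Let $u_G:=u_j$ for $G=G_j$. For the other blocks, let $u_G$ be the
linear function whose gradient is $\nabla T_G$ on $K$. By
Proposition~\ref{direct}, $\sum_Gu_G$ is affine. Its gradient vanishes
on $K$, so it is constant. Hence the differences $T_G-u_G$ have
constant sum on $K$.

For a block of type (a), the difference is itself constant on $K$. For
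a block of type (b), it is constant on the intersection of $K$ with
each leaf. Indeed, between two points $z,z'$ of such an intersection
both $T_G$ and $u_G$ change by $\la\nabla T_G(z),z'-z\ra$.

Apply Theorem~\ref{abel} once more. After shrinking $K$, each
$T_G-u_G$ agrees on $K$ with an analytic function. At density points
of $K$ the gradient of that function is $\nabla T_G-\nabla u_G=0$, so
the function is constant. Adding these constants to the $u_G$ makes
the piece exact. \h

Points inside the targets need no separate theory. On $\O_i$ we have
$T_i=0$, and $\nabla T_i=0$ almost everywhere. So one omits the
targets containing the point and applies the theorem to the others.

We now turn to the converse. The next lemma holds in every finite
dimension.

\begin{Lemma}\label{real} {\bf (construction of targets).} Let
$\rho=\rho_F$ be a norm, and let $u_1,\ldots,u_n$ be $C^1$ functions
with constant sum on a convex neighborhood of $z_0$. Suppose that
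there are continuous vector fields $v_i$ with
\[
\rho(v_i)=\sigma_F(\nabla u_i)=\la\nabla u_i,v_i\ra=1
\]
such that $\nabla u_i$ is constant along each line $z+\R v_i(z)$
within this neighborhood. Then there are pairwise disjoint compact
targets $\O_i$, not containing $z_0$, such that every $z$ near $z_0$
is a global solution of the standard problem. Near $z_0$, each
$T_i-u_i$ is constant, and $z$ has a projection onto $\O_i$ on the
line $z+\R v_i(z)$.
\end{Lemma}
{\bf Proof.} Assume that $z_0=0$, that $u_i(0)=0$, and that the
hypotheses hold on $5\delta F$. Choose distinct numbers
$\delta_i\in(\delta,2\delta)$ and put
\[
\O_i:=\big\{z-(u_i(z)+\delta_i)v_i(z)\;\big|\;z\in\ve F\big\}.
\]
On $\O_i$ we have $u_i=-\delta_i$ and $|\rho-\delta_i|\le2\ve$. For
small $\ve$, the targets are thus pairwise disjoint, lie in
$3\delta F$, and miss $\ve F$.

Each $u_i$ is $1$-Lipschitz for $\rho$ on $5\delta F$. Hence
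$T_i\ge u_i+\delta_i$ there, with equality on $\ve F$ by construction.
Outside $5\delta F$ we have $T_i\ge2\delta>\delta_i$. So
$T\ge\sum_i\delta_i$ everywhere, with equality on $\ve F$. \h

The lemma also applies, at the cost of more targets, when $\sum_iu_i$
is only affine. By the intermediate value theorem, a planar vector of
dual norm at most $2$ is a sum of two dual unit vectors. Any constant
gradient can therefore be canceled by appending finitely many linear
functions of dual norm one.

\begin{Theorem}\label{converse} {\bf (realization of Abel systems).}
Let $u_1,\ldots,u_m$ be an Abel system on $U$. Then there are a norm
and pairwise disjoint compact targets $\O_1,\ldots,\O_n$, $n\ge m$,
whose standard problem has an open disc $U'\subset U$ of global
solutions outside the targets. On $U'$ the functions $T_j-u_j$ for
$j\le m$ and $T_i$ for $i>m$ are affine, and $L_j(z)$ contains a
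projection of $z$ onto $\O_j$.
\end{Theorem}
{\bf Proof.} Choose $z_0\in U$ such that each $p_j$ is constant or has
nonzero gradient at $z_0$. By \eqref{hess}, the image of $\nabla u_j$
near $z_0$ is a regular analytic arc with normal $(p_j,1)$. This arc
is straight or has nonzero curvature. Let $\nu_j$ be its unit normal
at $\nabla u_j(z_0)$, pointing away from the center of curvature in
the curved case. Add a linear function to $u_j$ so that
$\nabla u_j(z_0)=\nu_j$.

Take short closed subarcs about these points, and let $C$ be the
convex hull of the subarcs and their reflections in the origin. Since
$|\la\nu_i,\nu_j\ra|<1$ for $i\ne j$, all tangent lines of
sufficiently short subarcs support $C$. Let $F$ be the polar of $C$.
Near $z_0$ we then have $\sigma_F(\nabla u_j)=1$. The multiple $v_j$
of $(p_j,1)$ with $\la\nabla u_j,v_j\ra=1$ satisfies
$\rho_F(v_j)=\sigma_C(v_j)=1$. The conclusion follows from
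Proposition~\ref{direct}, Lemma~\ref{real}, and the remark after that
lemma. \h

\section{Generalized Fermat-Torricelli Problem for Particular Norms}

In this section all problems are standard, and we ask whether
algebraic pieces occur for a norm given in advance. We begin with the
Euclidean norm.

\begin{Theorem}\label{euclid} {\bf (Euclidean problems).} Consider the
sum $T$ of the Euclidean distances to $n$ nonempty closed subsets of
the plane.

{\bf (i)} If $n\le4$, there are no algebraic pieces.

{\bf (ii)} Let $n=3$. Outside the targets and up to a null set, each
level set of $T$ is a countable union of compact sets $K$ with the
following property: $K$ lies in an equilateral triangle, and the
projections of each $z\in K$ onto the three targets are its feet on
the three sides.

{\bf (iii)} For every $n\ge5$ there are pairwise disjoint compact
targets whose global solutions include a closed disc that is an
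algebraic piece.
\end{Theorem}
{\bf Proof.} On $S$, each $\nabla T_i(z)$ is a unit vector along
$\ell_i(z)$. An algebraic piece with $n\le4$ would give four pairwise
nonparallel unit vectors with zero sum. But four such vectors would be
the sides of a rhombus, whose opposite sides are parallel. This proves
(i).

Three unit vectors with zero sum make angles of $120^\circ$, so for
$n=3$ all blocks are singletons. On an exact piece $K$, each $T_i$
therefore equals an affine function $u_i$. The gradients of the $u_i$
are unit vectors with zero sum, and the $u_i$ are positive on $K$.
Hence $\{u_1,u_2,u_3\ge0\}$ is an equilateral triangle containing $K$.
The projection $z-u_i(z)\nabla u_i$ is the foot of $z$ on its $i$th
side. Thus (ii) follows from Theorem~\ref{main}.

For (iii), consider the equation
\begin{equation}\label{ex}
(x\sin\theta-y\cos\theta)(1+2\cos\theta)=1.
\end{equation}
At a point $(x_0,0)$ with $x_0$ large, it has four simple solutions
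$\theta_j$ close to $0$, $2\pi/3$, $\pi$, and $4\pi/3$. They are
distinct modulo $\pi$, because $\theta_1\sim1/(3x_0)$ and
$\theta_3-\pi\sim1/x_0$. They extend to analytic functions near
$(x_0,0)$. None is constant, since for fixed $\theta$ equation
\eqref{ex} holds at most on a line.

Each field $v_j=(\cos\theta_j,\sin\theta_j)$ is constant along its own
lines. Thus ${\rm curl}\,v_j=\la v_j,\nabla\theta_j\ra=0$, and
$v_j=\nabla u_j$ for some $u_j$. With $\zeta=e^{{\rm i}\theta}$ and
$w=x+{\rm i}y$, equation \eqref{ex} becomes
\[
(\bar w\zeta^2-w)(\zeta^2+\zeta+1)=2{\rm i}\zeta^2.
\]
The coefficients of $\zeta^4$ and $\zeta^3$ are equal, so
$\sum_jv_j=(-1,0)$.

Append $n-4$ linear functions with unit gradients adding up to
$(1,0)$. For this use either $(1,0)$ or the pair
$(\frac12,\pm\frac{\sqrt3}2)$, together with opposite pairs. Then
Lemma~\ref{real} gives targets with an open set of global solutions.
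On a smaller open set, the first four indices form singleton blocks
with nonconstant analytic gradients, so no piece there is elementary.
By Theorem~\ref{main} this open set meets an algebraic piece in
positive area. The identities defining that piece extend to a disc by
analyticity. \h

Now let $\rho_F$ be a strictly convex norm that is $C^1$ away from the
origin, and put
\[
g(p):=\rho_F(p,1).
\]
The derivative $g'$ is monotone, so $g''$ exists almost everywhere. An
analytic function $h$ on an interval is {\em algebraic} if
$P(p,h(p))=0$ for some nonzero polynomial $P$. An orthogonal change of
coordinates replaces $g''(p)$ by
$|cp+d|^{-3}g''\big(\frac{ap+b}{cp+d}\big)$ with constants $a,b,c,d$.
The conditions in the next theorem thus do not depend on the
coordinates.

\begin{Theorem}\label{norms} {\bf (norms admitting algebraic
pieces).} Let $\rho_F$ be a strictly convex norm on $\R^2$ that is
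$C^1$ away from the origin.

{\bf (i)} If some standard problem with dynamics $F$ has an algebraic
piece, then $g''$ agrees with a nonzero algebraic function on a set of
positive measure.

{\bf (ii)} If $g''$ is a nonzero algebraic function on an interval,
then some standard problem with dynamics $F$ and pairwise disjoint
compact targets has a closed disc of global solutions that is an
algebraic piece.
\end{Theorem}
{\bf Proof.} Let $K$ be an algebraic piece. For $z\in K$ and a
projection $\omega$ of $z$ onto $\O_i$, the function
$\rho_F(\omega-\cdot)$ touches $T_i$ from above at $z$. Hence
$\nabla T_i=\pm\nabla\rho_F(p_1,1)$ on $K$ for $i\in G_1$. After
shrinking $K$ to fix the signs, we have
\[
\partial_xu_1=k\,g'(p_1)\quad\mbox{ on }K
\]
for an integer $k$.

Restrict this identity to a horizontal line meeting $K$ in positive
length. There $\partial_x^2u_1=a_1\ne0$, so $k\ne0$ and $p_1$ is not
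constant. Both $a_1$ and $p_1$ are algebraic in $x$. On an interval
that still meets $K$ in positive length, $p_1$ has an algebraic
inverse $x(p)$. Differentiating at density points gives
$g''(p)=a_1(x(p))x'(p)/k$ on a set of positive measure. This proves
(i).

For (ii), let $h=g''$ be algebraic and positive on an open interval
$I$. Let $X$ be the compact Riemann surface of $h$. Complex
conjugation acts on $X$, and we regard $I$ as an arc of fixed points
along which $p$ is a local coordinate. Let $Z\subset X$ be the set of
poles of $p$ and of the form $h\,dp$. It is finite, nonempty,
invariant under conjugation, and disjoint from $I$. Choose an integer
$L$ larger than all pole orders of $p$ and of $p^kh\,dp$ for
$k=0,1,2$.

Take sufficiently many distinct points of $I$. By the Riemann--Roch
theorem there is a nonzero meromorphic function $\psi$ on $X$ that has
at most simple poles at these points, has no other poles, and vanishes
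to order at least $L$ on $Z$. The space of such functions is invariant
under conjugation, so we may take $\psi$ real on $I$. Since $\psi$
vanishes on $Z$, it is nonconstant. Thus $\beta:=1/\psi$ has $m\ge1$
zeros, all simple and all in $I$.

For real $(x,y)$ near $0$, the function $\beta+yp-x$ has the same
poles as $\beta$, with the same orders. It therefore has exactly $m$
zeros. By the implicit function theorem, these are distinct analytic
functions $p_j(x,y)\in I$ with
\[
\nabla p_j=\frac{(1,-p_j)}{\beta'(p_j)+y}.
\]
By the choice of $L$, the form $p^kh\,dp/(\beta+yp-x)$ has poles only
at these zeros. The residue theorem gives
\begin{equation}\label{res}
\sum_{j=1}^m\frac{p_j^k\,h(p_j)}{\beta'(p_j)+y}=0,\qquad k=0,1,2.
\end{equation}

The field $\nabla\rho_F(p_j,1)=\big(g'(p_j),\,g(p_j)-p_jg'(p_j)\big)$
has the symmetric Jacobian matrix
\[
\frac{h(p_j)}{\beta'(p_j)+y}\,M(p_j).
\]
It is thus the gradient of a nonaffine analytic function $u_j$, and
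$\sum_ju_j$ is affine by \eqref{res}. Append linear functions and
apply Lemma~\ref{real} with $v_j=(p_j,1)/g(p_j)$. The $p_j$ are
distinct and nonconstant, so the indices $j\le m$ form singleton
blocks on a smaller open set. The last argument in the proof of
Theorem~\ref{euclid} now gives the required disc. \h

\begin{Corollary}\label{lp} {\bf (rational and irrational
exponents).} Let $1<\tau<\infty$. Some standard problem for the
$\ell^\tau$ norm on $\R^2$ has an algebraic piece if and only if
$\tau$ is rational. For irrational $\tau$ and any finite family of
nonempty closed targets, the stationary set is, up to a null set, a
countable union of elementary pieces.
\end{Corollary}
{\bf Proof.} The function $g$ is even, and for $p>0$ we have
\[
g''(p)=(\tau-1)\,p^{\tau-2}(1+p^\tau)^{1/\tau-2}.
\]
For rational $\tau$ this function is algebraic, and
Theorem~\ref{norms}(ii) applies.

Let $\tau$ be irrational. If a relation
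$\sum_{i,k}c_{ik}\,p^ig''(p)^k=0$ holds on a subset of $(0,\infty)$ of
positive measure, then by analyticity it holds for all $p>0$. As
$p\downarrow0$, the terms have the pairwise distinct orders
$i+k(\tau-2)$, so all $c_{ik}$ vanish. Theorem~\ref{norms}(i)
therefore excludes algebraic pieces, and Theorem~\ref{main} gives the
last assertion. \h

Our final example shows that the restriction to the plane is
essential.

\begin{Example}\label{dim3} {\bf (failure of rigidity in dimension
three).} {\rm Let $f(x,y)$ be the signed Euclidean distance to a
smooth plane curve, considered near that curve. In $\R^3$, with
coordinates $(x,y,t)$, put
\[
u_1=f,\qquad u_2=-\frac f2+\frac{\sqrt3}2\,t,\qquad
u_3=-\frac f2-\frac{\sqrt3}2\,t.
\]
These functions add up to zero. Their gradients are unit vectors that
are constant along their own lines and make angles of $120^\circ$.
Lemma~\ref{real} gives three disjoint compact targets whose Euclidean
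problem has an open set of global solutions. On this set the three
projection lines are distinct and each $T_i-u_i$ is constant. If the
curve is nowhere analytic, then none of the $T_i$ is analytic anywhere
on this set.}
\end{Example}

\small
\begin{thebibliography}{99}

\bibitem{amb} Ambrosio, L.: Lecture notes on optimal transport
problems. In: Mathematical Aspects of Evolving Interfaces. Lecture
Notes Math. {\bf 1812}, 1--52. Springer, Berlin (2003)

\bibitem{bb} Blaschke, W., Bol, G.: Geometrie der Gewebe. Springer,
Berlin (1938)

\bibitem{cam} Campanato, S.: Propriet\`a di una famiglia di spazi
funzionali. Ann. Scuola Norm. Sup. Pisa {\bf 18}, 137--160 (1964)

\bibitem{ch} Christ, M.: A three term sublevel set inequality.
arXiv:2204.04346 (2022)

\bibitem{fed} Federer, H.: Geometric Measure Theory. Springer, New
York (1969)

\bibitem{gl} Garofalo, N., Lin, F.-H.: Monotonicity properties of
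variational integrals, $A_p$ weights and unique continuation. Indiana
Univ. Math. J. {\bf 35}, 245--268 (1986)

\bibitem{gr} Griffiths, P.A.: Variations on a theorem of Abel. Invent.
Math. {\bf 35}, 321--390 (1976)

\bibitem{hp} Henkin, G., Passare, M.: Abelian differentials on
singular varieties and variations on a theorem of Lie-Griffiths.
Invent. Math. {\bf 135}, 297--328 (1999)

\bibitem{hc} Hieu, D.H., Cuong, N.D.: Optimality conditions and
solution set characterisations of convex minimal time optimisation
problems. arXiv:2610.38553 (2026)

\bibitem{hum} Humbert, G.: Quelques propri\'et\'es des arcs des
courbes alg\'ebriques, planes ou gauches. J. Math. Pures Appl. (5)
{\bf 1}, 181--218 (1895)

\bibitem{jkmr} Jahn, T., Kupitz, Y.S., Martini, H., Richter, C.:
Minsum location extended to gauges and to convex sets. J. Optim.
Theory Appl. {\bf 166}, 711--746 (2015)

\bibitem{mn} Mordukhovich, B.S., Nam, N.M.: Applications of
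variational analysis to a generalized Fermat-Torricelli problem. J.
Optim. Theory Appl. {\bf 148}, 431--454 (2011); arXiv:1009.1594

\bibitem{pp} Pereira, J.V., Pirio, L.: An Invitation to Web Geometry.
IMPA Monographs {\bf 2}, Springer, Cham (2015)

\bibitem{pi} Pirio, L.: Abelian functional equations, planar web
geometry and polylogarithms. arXiv:math/0212146 (2002)

\bibitem{sim} Simon, L.: Schauder estimates by scaling. Calc. Var.
Partial Differential Equations {\bf 5}, 391--407 (1997)

\bibitem{wei} Weimann, M.: Trace et calcul r\'esiduel: une nouvelle
version du th\'eor\`eme d'Abel inverse. Formes ab\'eliennes. Ann. Fac.
Sci. Toulouse Math. {\bf 16} (2007)

\bibitem{wood} Wood, J.A.: A simple criterion for local hypersurfaces
to be algebraic. Duke Math. J. {\bf 51}, 235--237 (1984)

\end{thebibliography}
\end{document}
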